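# Counting and Sampling for SAT with Nearly Factored Black-Box Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based algorithms count and sample the witnesses of a CNF formula under black-box weights. Their cost grows with the tilt of the weights, which can be exponential even for a product of literal weights. We ask what is possible when the tilt is at most $r$ only after division by an *unknown* factored function. Let $Q(r)$ be the number of weight queries needed for a factor-2 estimate by a computationally unbounded algorithm designed for the given formula and factor scopes. For each fixed $\alpha>0$, we give a single algorithm with an NP oracle that, on every formula, finds a $(1+\varepsilon)$-estimate in time polynomial in the input size, $1/\varepsilon$ and $Q(r^{1+\alpha})$. For formulas given in DNNF and unknown literal weights, we give a counter and an almost weighted-uniform generator that are polynomial in $r$ and need no NP oracle. For unknown factors of fixed arity $k$ and constant $r\ge2$, the worst case over $n$-variable formulas is $\exp(\tilde\Theta(n^{k/(k+2)}))$.

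## 1 Introduction

Weighted model counting asks for the total weight of the assignments that satisfy a formula. Weighted sampling asks for one of them, drawn in proportion to its weight. Chakraborty et al. (2014) treated both problems in two settings. If the weights come from a black box, their algorithms use an NP oracle and take time polynomial in the *tilt*, the ratio between the largest and smallest weights of witnesses. If the weight function is known, it can be handed to the solver, and only the logarithm of the tilt matters.

A natural case lies between these settings. A simulator or a learned score may behave like a graphical model up to a modest factor, although the tables of that model are unknown. Its tilt is then typically exponential, and there is no description to give the solver. One could first learn the tables and then divide them out. Unfortunately, learning amplifies error: with $m$ parameters, the standard guarantee turns a discrepancy of $r$ into a tilt of $r^{O(\sqrt m)}$. We therefore ask how much it costs, on a given formula, not to know the factors.

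Our main answer is that, given an NP oracle, the only obstacle is information. We present one algorithm whose *running time* on each formula is polynomial in the *number of weight queries* of the best algorithm for that formula. The competitor has unlimited computation and need only be right within a factor of 2. It must, however, tolerate the slightly larger discrepancy $r^{1+\alpha}$.

We then bound this number of queries. For literal weights, it is polynomial in $r$ and in the size of any DNNF for the formula. If the DNNF is supplied, the NP oracle can be dropped. For general formulas and factors of fixed arity, we determine its worst case up to a logarithmic factor in the exponent.

## 2 Notation and Preliminaries

Let $F$ be a satisfiable formula on a set $X$ of $n$ variables, and let $R$ be its set of witnesses. A black box returns a rational weight $w(x)\in[2^{-b},1]$ of at most $b$ bits, where $b$ is known. The NP oracle has no access to the box. Put $W=w(R)=\sum_{x\in R}w(x)$ and $\pi(x)=w(x)/W$. Logarithms are binary, and $\varepsilon,\delta\in(0,1)$.

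An *approximate counter* returns a value in $[W/(1+\varepsilon),(1+\varepsilon)W]$ with probability at least $1-\delta$. An *almost weighted-uniform generator* fails with probability at most $\delta$. Conditioned on success, it returns each $x\in R$ with probability within a factor $1+\varepsilon$ of $\pi(x)$.

Let $\Phi=(\phi_1,\dots,\phi_m)$ be Boolean *features*, given as circuits, with $\phi_1\equiv1$. Let $V$ be their real span. The functions $2^p$ with $p\in V$ are the factored weights. For a graphical model with known scopes, take one feature per table entry. We write $V_k$ for the polynomials of degree at most $k$. Thus $V_1$ gives literal weights, and $V_k$ gives all positive models of arity $k$, whatever their graph.

The *residual tilt* of $w$ is
$$\rho_V(w)=\min_{p\in V}\ \max_{x,y\in R}\ \frac{w(x)2^{-p(x)}}{w(y)2^{-p(y)}}.$$
If $V$ contains only constants, this is the usual tilt. The user supplies a bound $r=2^L$ with $L$ a positive integer, and we take $b\ge L$. We have $\rho_V(w)\le r$ exactly when some $p\in V$ satisfies $|\log w-p|\le L/2$ on $R$. Nothing is assumed outside $R$.

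Our benchmark is $Q(F,V,r)$, the least depth of a randomized decision tree of weight queries that estimates $w(R)$ within a factor 2, with probability at least $2/3$, for every positive real-valued $w$ with $\rho_V(w)\le r$. The tree may depend arbitrarily on $F$, $V$ and $r$. This definition applies to every real $r\ge1$, and $Q\ge1$ is nondecreasing in $r$.

A *DNNF* is a circuit of AND and OR gates over literals in which the inputs of each AND share no variable (Darwiche 2001). DNFs, ordered decision diagrams and SDDs are special cases. After standard polynomial-time preprocessing, we may assume that there are no constants or unused gates, that fan-in is two, that both inputs of an OR mention the same variables, and that the output mentions all of $X$.

Gate $v$ has variables $X_v$ and a nonempty set $R_v\subseteq\{0,1\}^{X_v}$ of satisfying assignments. A *context* for $v$ is an assignment $c$ to $X\setminus X_v$ such that $ac\in R$ for all $a\in R_v$. The *cut tilt* of $w$ is the maximum of
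$$\frac{w(ac)\,w(a'c')}{w(ac')\,w(a'c)}$$
over gates $v$, assignments $a,a'\in R_v$, and contexts $c,c'$ for $v$. Literal weights cancel from this ratio, so the cut tilt is at most $\rho_{V_1}(w)^2$.

## 3 Related Work

Known weights can be handled with an NP oracle (Stockmeyer 1983; Jerrum, Valiant, and Vazirani 1986; Bellare, Goldreich, and Petrank 2000), and known literal weights can be encoded in the formula (Chakraborty et al. 2015). For black-box weights, our starting point is Chakraborty et al. (2014). Chatterjee and Diaconis (2018) and Block and Shetty (2026) bound the cost of estimation from a *given* proposal distribution. Here the difficulty is to find the proposal.

The closest work on our promise concerns uniform approximation. Polynomially many queries approximate a nearly linear function on the cube with error amplified by $O(\sqrt n)$, and this is optimal up to logarithms (Chierichetti et al. 2015; Feige, Feldman, and Talgam-Cohen 2017). So learning a proposal of small tilt cannot give a polynomial algorithm, even without constraints. For general features, Lattimore, Szepesvári, and Weisz (2020) obtain amplification $O(\sqrt m)$ and give feature-dependent query bounds for uniform approximation. Their lower bound, following Du et al. (2020), hides a spike among nearly orthogonal vectors. Section 5 adapts that construction, together with the powering argument of Alon (2009) and Barvinok (2014).

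Our first algorithm borrows two ideas from learning theory. One is sampling consistent hypotheses with an NP oracle (Bshouty et al. 1996). The other is choosing queries that separate pairs of hypotheses (Dasgupta 2005; Golovin, Krause, and Ray 2010). Our addition is a potential built from *extrapolated* pairs, which the oracle can sample and which certifies a good proposal when it is small.

Our second algorithm extends the approximation schemes for #NFA (Arenas et al. 2021) and #DNNF (Meel and de Colnet 2024), and is closest to the unbiased estimator of arXiv:2612.23540. Sample lists at gates, canonical proof trees and the exchange of shared subtrees come from that line of work. Reweighting and resampling along a decomposition is divide-and-conquer sequential Monte Carlo (Lindsten et al. 2017). We show that one arbitrary context per gate lets these methods handle black-box weights of unbounded tilt.

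## 4 Algorithm

We describe the two algorithms and state their guarantees. All proofs are in the Appendix.

### 4.1 SplitMC Algorithm

Fix $\alpha\in(0,1]$. By decreasing it, we may assume that $1/\alpha$ is an integer. Put $\beta=\alpha/4$ and $h=(1+\beta)L/2$. The algorithm starts from a finite grid $H\subset V$, defined in Appendix A. It maintains the set $K\subseteq H$ of hypotheses consistent with the answers so far, represented by the list of those answers.

For $p\in V$, let $U(p)=\sum_{x\in R}2^{\lfloor p(x)\rfloor}$. With $T=\lceil2\log|H|\rceil+1$, define
$$\Psi_0=\sum_{p\in K}U(p)^T,\qquad \Psi=\sum_{p,p'\in K}U\big(p+\beta(p-p')\big)^T.$$
Let $\mu$ be the distribution on $K^2$ proportional to the terms of $\Psi$. A witness $x$ *splits* four hypotheses if two of their values at $x$ differ by more than $2h$. Querying $x$ then eliminates at least one of them, whatever the answer.

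**Algorithm 1.** SplitMC$(F,\Phi,r,\varepsilon,\delta)$

1. Enumerate up to $r+1$ witnesses. If $|R|\le r$, query them all and answer exactly.
2. Set $K\leftarrow H$. For $j=1,2,\dots$:
   - Compute factor-2 estimates $\tilde\Psi,\tilde\Psi_0$, with total failure probability at most $\delta2^{-j-2}$.
   - If $\tilde\Psi\le(2^9r^2)^T\tilde\Psi_0$, go to step 3.
   - Draw $j$ independent quadruples from $\mu\times\mu$, and find a witness $x$ that splits the most.
   - Query $w(x)$ and compute $\log w(x)$ to within $\beta/4$. Delete each $p$ for which $p(x)$ is farther than $h$ from the computed value.
3. Pick any $\hat p\in K$. Count or sample by importance sampling from the distribution on $R$ proportional to $2^{\lfloor\hat p\rfloor}$.

If $\Psi$ is large and no witness splits many quadruples, the surviving hypotheses form a hard instance for *every* algorithm. If $\Psi$ is small, any survivor is a good proposal, even though its pointwise error may be enormous.

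**Theorem 1.** *Fix $\alpha\in(0,1]$ and suppose $\rho_V(w)\le r$. With probability at least $1-\delta$, SplitMC returns a value within a factor $1+\varepsilon$ of $W$, in time polynomial in*
$$|F|,\quad|\Phi|,\quad b,\quad1/\varepsilon,\quad\log(1/\delta)\quad\text{and}\quad Q(F,V,r^{1+\alpha})$$
*relative to an NP oracle. The polynomial depends only on $\alpha$, and the algorithm is not told $Q$. With the same time guarantee, it can instead return a witness whose law is within total variation distance $\varepsilon+\delta$ of $\pi$.*

### 4.2 ContextMC Algorithm

Now let $F$ be a DNNF with $s$ gates, counting literals, and let $\kappa$ bound the cut tilt. Choose one context $c_v$ per gate, from the output downwards. The output has the empty context. An input of an OR inherits the context of that gate, and an input of an AND extends it by any satisfying assignment of the other input. A gate with several parents uses any one of them.

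Put $w_v(a)=w(ac_v)$. The core routine builds a sparse random function $\gamma_v$ on each $R_v$.

**Algorithm 2.** ContextMCCore$(F,\kappa,\eta)$, for $0<\eta\le1$

Set $N=\lceil4s\kappa/\eta\rceil$. Process each gate $v$ after its inputs $v_1,v_2$:

1. Define $\tilde\gamma_v$ on $R_v$:
   - for a literal, $\tilde\gamma_v=1$;
   - for an AND, $\tilde\gamma_v(a_1a_2)=\gamma_{v_1}(a_1)\gamma_{v_2}(a_2)$;
   - for an OR, $\tilde\gamma_v(a)=\gamma_{v_1}(a)$ if $a\in R_{v_1}$, and $\tilde\gamma_v(a)=\gamma_{v_2}(a)$ otherwise.
2. Query $w_v$ on the support of $\tilde\gamma_v$, and set $\widehat W_v=\sum_a\tilde\gamma_v(a)w_v(a)$.
3. Make $N$ independent draws from $\tilde\gamma_vw_v/\widehat W_v$. If $a$ is drawn $N_a$ times, set $\gamma_v(a)=\widehat W_vN_a/(Nw_v(a))$.

Return the value $\widehat W$ at the output gate.

ContextMC takes the median of $O(\log(2/\delta))$ runs with $\eta=\varepsilon^2/16$. The generator adds a rejection step, given in Appendix B.

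**Theorem 2.** *Given a DNNF with $s$ gates and a bound $\kappa$ on the cut tilt of $w$, there are an approximate counter and an almost weighted-uniform generator with expected time polynomial in $s,b,\kappa,1/\varepsilon$ and $\log(1/\delta)$. Neither uses an NP oracle. If $\rho_{V_1}(w)\le r$, one may take $\kappa=r^2$.*

**Corollary 1.**

*(a) If a CNF formula $F$ has an equivalent DNNF of size $s$, then $Q(F,V_1,r)$ is polynomial in $s,n,r$. Hence SplitMC with $V=V_1$ is polynomial in $s$ and $r$ without being given the DNNF.*

*(b) Let $V$ be given by factor scopes, and suppose $\rho_V(w)\le r$. Suppose we have a tree decomposition of width $t$ of the graph joining variables that share a clause or a scope. Then both tasks of Theorem 2 take expected time $2^{O(t)}$ times a polynomial in the input size, $b,r,1/\varepsilon$ and $\log(1/\delta)$, with no NP oracle.*

## 5 Factors of Bounded Arity

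On general formulas, the benchmark can be superpolynomial. For constant residual tilt it is nevertheless subexponential at every fixed arity, even if the factor graph is unknown.

**Theorem 3.** *Fix $k\ge1$. Let $1\le L\le n$, $r=2^L$ and $\Lambda=n^{k/(k+2)}L^{2/(k+2)}$.*

*(a) Every formula on $n$ variables has $Q(F,V_k,r)\le2^{O(\Lambda\log 2n)}$.*

*(b) For all large $n$, some CNF formula with $n$ variables, $O(n^2)$ clauses and treewidth at most $\Lambda$ has $Q(F,V_k,r)\ge2^{\Omega(\Lambda)}$.*

For pairwise factors and constant $r$, Theorems 1 and 3 give time $\exp(\tilde O(\sqrt n))$, up to polynomial factors and relative to an NP oracle. The guarantee $r^{O(\sqrt m)}$ gives only $2^{O(n)}$ in this case. Part (b), with $k=L=1$, also shows that the exponential dependence on $t$ in Corollary 1 is necessary, even with unlimited computation.

## 6 Conclusion

For nearly factored black-box weights, an NP oracle matches the best query strategy for each formula, up to a polynomial and a small change in the residual tilt. For literal weights, a compiled formula can replace the oracle. These results are theoretical: the polynomials are large, and we have not implemented the algorithms. We leave open whether Theorem 1 holds with $\alpha=0$, whether its sampler can be given a pointwise guarantee, and what the best exponent of $r$ is for DNNF.

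# APPENDIX

We begin with three tools. The first follows from Stockmeyer (1983) and Bellare, Goldreich, and Petrank (2000), applied to the pairs $(y,i)$ with $0\le i<C(y)$.

**Lemma 1.** *Let a circuit compute nonnegative integers $C(y)$ in binary, not all zero. With an NP oracle, $\sum_yC(y)$ can be estimated within a factor $1+\varepsilon$, with confidence $1-\delta$, in time polynomial in $|C|,1/\varepsilon,\log(1/\delta)$. There is also a polynomial-time procedure with an NP oracle that succeeds with constant probability and then returns $y$ with probability exactly proportional to $C(y)$.*

The second is the exchange algorithm of Bhaskara, Mahabadi, and Vakilian (2023), run with an NP oracle.

**Lemma 2.** *In polynomial time with an NP oracle, one can find witnesses $x_1,\dots,x_d$, with $d\le3m$, and $c_1,\dots,c_d\in V$ such that, for all $p\in V$ and $x\in R$,*
$$p(x)=\sum_ip(x_i)c_i(x),\qquad\sum_ic_i(x)^2\le1.$$

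*Proof.* Use the oracle to find witnesses whose feature vectors form a basis for the span of $\Phi(R)$. Discard features that are linear combinations of the others on $R$, so that we may assume this span is $\mathbb R^m$. Start with three copies of each basis witness, and let $G=\sum_i\Phi(x_i)\Phi(x_i)^\top$. The *leverage* of $x$ is $\Phi(x)^\top G^{-1}\Phi(x)$.

While some witness has leverage above 1, add it, which more than doubles $\det G$. The new leverages of the $3m+1$ listed points sum to $m$. Remove one whose leverage is below $1/3$, which multiplies $\det G$ by at least $2/3$. Since $1\le\det G\le(3m)^m$ between exchanges, there are $O(m\log 3m)$ exchanges.

Finally set $c_i(x)=\Phi(x_i)^\top G^{-1}\Phi(x)$. Then $\sum_ic_i(x)\Phi(x_i)=\Phi(x)$, and $\sum_ic_i(x)^2$ is the leverage of $x$. ∎

**Lemma 3.** *Let $w_0$ be any positive function. Let $(w_1,w_2)$ be a random pair of weight functions that always have residual tilt at most $r$ and satisfy $w_2(R)>4w_1(R)$. Suppose that, for each $x$, we have $w_0(x)=w_1(x)=w_2(x)$ with probability at least $1-\xi$. Then $Q(F,V,r)\ge1/(3\xi)$.*

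*Proof.* Run an optimal tree on all three functions with the same coins. Its queries on $w_0$ are independent of the pair, so the runs coincide with probability at least $1-Q\xi$. With probability at least $1/3$, the runs on $w_1$ and $w_2$ are both correct, and then their outputs differ. ∎

## A Analysis of SplitMC

Write $Q=Q(F,V,r^{1+\alpha})$. We first show that a polynomial dependence on $r$ is affordable.

**Lemma 4.** $\min(r,|R|)\le18Q$.

*Proof.* We may assume $r\ge5$. Let $w_0=w_1=1$. Let $w_2$ equal $r$ on a uniformly random set of $\lceil5|R|/r\rceil$ witnesses, and 1 elsewhere. Apply Lemma 3 with $\xi=5/r+1/|R|\le6/\min(r,|R|)$. ∎

Step 1 therefore fits the time bound, and $r\le18Q$ whenever step 2 is reached.

Using Lemma 2, define
$$H=\Big\{\sum_i\theta_ic_i\ :\ \theta_i\in\tfrac{\beta}{4d}\mathbb Z,\ |\theta_i|\le2b\Big\}.$$
We identify a hypothesis with its vector $\theta$. Then $\log|H|$ is polynomially bounded. On $R$, hypotheses have absolute value at most $2bd$, and extrapolations $p+\beta(p-p')$ have absolute value at most $3bd$.

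Expanding the $T$-th powers writes $\Psi$ and $\Psi_0$ as sums over hypotheses and $T$-tuples of witnesses. After multiplication by a common power of 2, the summands are integers of polynomial length. Lemma 1 thus provides the estimates and the draws from $\mu$. The best splitting witness is found by binary search with the oracle. So round $j$ costs a polynomial in $j$, $b$, the input size and $\log(1/\delta)$.

Take $p\in V$ within $L/2$ of $\log w$ on $R$, and round each $p(x_i)$ towards zero to the grid. This gives $p^*\in H$ with
$$|p^*-\log w|\le L/2+\beta/4\le L\quad\text{on }R.\tag{1}$$
Since $L/2+\beta/2\le h$, the hypothesis $p^*$ is never deleted.

Put $Z(p)=\sum_{x\in R}2^{p(x)}$, so that $U(p)\le Z(p)\le2U(p)$, and let
$$z=\max_{p\in K}Z(p),\qquad z^+=\max_{p,p'\in K}Z\big(p+\beta(p-p')\big).$$

**Lemma 5.** *If the estimates of a round are accurate, then $z^+\le2^{13}r^2z$ when the loop exits, and $z^+\ge32r^2z$ when it continues. Moreover, a pair drawn from $\mu$ satisfies $Z(p+\beta(p-p'))\ge z^+/4$ with probability at least $1/2$.*

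*Proof.* As $|H|^2\le2^{T-1}$, the numbers $\Psi^{1/T}$ and $\Psi_0^{1/T}$ are within a factor 2 of $z^+$ and $z$ respectively. The $T$-th roots of their estimates are within a factor 4, which gives the first claim. Pairs whose value of $U$ is less than half the maximum have total probability at most $|H|^22^{-T}\le1/2$. The maximum is at least $z^+/2$, which gives the second claim. ∎

The next lemma connects the algorithm with the benchmark. Let $\sigma=1/(16Q)^2$.

**Lemma 6.** *If $z^+\ge32r^2z$, then some witness splits a quadruple drawn from $\mu\times\mu$ with probability at least $\sigma$.*

*Proof.* Suppose not, and fix $x\in R$. For $(p,p')\sim\mu$, let $Y^-$ and $Y^+$ be the smaller and larger of $p(x)$ and $p'(x)$. Let $a$ be the least number with $\Pr[Y^-\le a]\ge\sqrt\sigma$, and let $a'$ be the greatest with $\Pr[Y^+\ge a']\ge\sqrt\sigma$. Then $a'-a\le2h$, since otherwise $x$ would split two independent pairs with probability at least $\sigma$.

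Put $g(x)=(a+a')/2$. Call $x$ *ordinary* for a pair if both $p(x)$ and $p'(x)$ are within $h$ of $g(x)$. This holds unless $Y^-<a$ or $Y^+>a'$, so it fails with probability at most $2\sqrt\sigma$.

Write $q=p+\beta(p-p')$. At an ordinary witness,
$$|q(x)-g(x)|\le(1+2\beta)h\le(1+\alpha)L/2.$$

Let $w_0=2^g$ on $R$ and $w_0=1$ elsewhere. Obtain $w_1$ and $w_2$ from $w_0$ by changing its values at non-ordinary witnesses to $2^p$ and $2^q$ respectively. On $R$, the functions $\log w_1$ and $\log w_2$ are within $(1+\alpha)L/2\le L$ of $p$ and $q$ respectively. Hence both have residual tilt at most $r^{1+\alpha}$.

Now condition $\mu$ on $Z(q)\ge z^+/4$. Then
$$w_1(R)\le rz,\qquad w_2(R)\ge z^+/(4r)\ge8rz.$$
By Lemma 5, each witness is non-ordinary with conditional probability at most $4\sqrt\sigma=1/(4Q)$. Lemma 3 gives $Q\ge4Q/3$, a contradiction. ∎

**Lemma 7.** *With probability at least $1-\delta/2$, all estimates in step 2 are accurate and the loop exits after a number of rounds polynomial in $n,m,b,Q,\log(1/\delta)$.*

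*Proof.* The estimates fail with total probability at most $\delta/4$. Call a round *productive* if its query has splitting probability at least $\sigma/2$.

Consider a round $j\ge8(n+2)/\sigma^2$ that makes a query and has $z^+\ge32r^2z$. By Hoeffding's inequality and a union bound, the empirical splitting frequencies of all witnesses are within $\sigma/4$ of their means, except with probability $2^{n+1}e^{-j\sigma^2/8}\le1/2$. By Lemma 6, the round is productive with probability at least $1/2$, given the past.

The probability that a whole quadruple survives a query is $(\Psi_{\rm new}/\Psi)^2$. A productive round therefore multiplies $\Psi^2$ by at most $1-\sigma/2$. The potential never increases, and since $p^*\in K$,
$$|\log\Psi|\le B:=2\log|H|+T(n+3bd+1).$$
So there are at most $8B/\sigma$ productive rounds. By Lemma 5 and a Chernoff bound, the loop exits within $O(n/\sigma^2+B/\sigma+\log(1/\delta))$ rounds, except with additional probability $\delta/4$. ∎

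**Lemma 8.** *Suppose $z^+\le Mz$, where $M=2^{13}r^2$. Let $\hat p\in K$, draw $x\in R$ from $\nu=2^{\lfloor\hat p\rfloor}/U(\hat p)$, and put $Y=\pi(x)/\nu(x)$. Then*
$$\mathsf E\,Y^{1+\beta}\le\Gamma:=2r^3M^{2+1/\beta}.$$

*Proof.* Let $\bar p\in K$ attain $z$. It is a convex combination of $\bar p+\beta(\bar p-p^*)$ and $p^*$, with coefficients $1/(1+\beta)$ and $\beta/(1+\beta)$. Hölder's inequality gives $z^{1+\beta}\le z^+Z(p^*)^\beta$, so $z\le M^{1/\beta}Z(p^*)$.

By (1), $w\le r2^{p^*}$ on $R$ and $W\ge Z(p^*)/r$. Hence
$$\mathsf E\,Y^{1+\beta}=\frac{U(\hat p)^\beta}{W^{1+\beta}}\sum_{x\in R}w(x)^{1+\beta}2^{-\beta\lfloor\hat p(x)\rfloor}
\le2^\beta r^{2+2\beta}\,\frac{z^\beta\,Z(p^*+\beta(p^*-\hat p))}{Z(p^*)^{1+\beta}}.$$
The fraction is at most $M(z/Z(p^*))^{1+\beta}\le M^{2+1/\beta}$, and $\beta\le1/4$. ∎

**Proof of Theorem 1.** Assume the event of Lemma 7. By Lemma 5, Lemma 8 applies in step 3. Set
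$$\eta=\varepsilon/48,\qquad t=(\Gamma/\eta)^{1/\beta},\qquad N=\lceil t/\eta^2\rceil=(r/\varepsilon)^{O(1/\alpha^2)}.$$
Draw $y_1,\dots,y_N$ independently from $\nu$, and let $\bar Y$ be the mean of the corresponding values $Y_i$.

We have $\mathsf EY=1$. The variable $Y\mathbf 1[Y>t]$ has mean at most $\Gamma t^{-\beta}=\eta$, and $Y\mathbf 1[Y\le t]$ has variance at most $t$. Therefore
$$\mathsf E|\bar Y-1|\le\sqrt{t/N}+2\eta\le3\eta.$$

To count, average the ratios $w(y_i)2^{-\lfloor\hat p(y_i)\rfloor}$. The result is $\bar YW/U(\hat p)$, and $|\bar Y-1|\le\varepsilon/4$ with probability at least $3/4$. Take the median of $O(\log(2/\delta))$ repetitions, and multiply by a $(1+\varepsilon/4)$-estimate of $U(\hat p)$. The product is within a factor $1+\varepsilon$ of $W$, except with probability $\delta/4$.

To sample, return $y_i$ with probability proportional to its ratio. For $A\subseteq R$, the variable $S=N^{-1}\sum_iY_i\mathbf 1[y_i\in A]$ has mean $\pi(A)$ and satisfies $0\le S\le\bar Y$. The output lies in $A$ with probability $\mathsf E[S/\bar Y]$, and $|S/\bar Y-S|\le|1-\bar Y|$. The total variation error is thus at most $3\eta$.

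Finally, the retries of the sampler in Lemma 1 stay within a polynomial bound except with probability $\delta/4$. The time bound follows from Lemmas 4 and 7. ∎

## B Analysis of ContextMC

Put $W_v=\sum_{a\in R_v}w_v(a)$. By induction, no $\gamma_v$ is identically zero, so every $\widehat W_v$ is positive. Gates with disjoint variable sets have disjoint subcircuits, and so depend on independent draws.

Given everything that precedes the draws at $v$, the multinomial moments give
$$\mathsf E[\gamma_v(a)\mid\text{past}]=\tilde\gamma_v(a),\tag{2}$$
$$\mathsf E[\gamma_v(a)\gamma_v(a')\mid\text{past}]\le\tilde\gamma_v(a)\tilde\gamma_v(a')+\mathbf 1[a=a']\,\frac{\tilde\gamma_v(a)\widehat W_v}{Nw_v(a)}.\tag{3}$$
By (2) and independence at AND gates, $\mathsf E\gamma_v(a)=\mathsf E\tilde\gamma_v(a)=1$ for all $a\in R_v$. Define
$$\lambda_v(a)=\frac{\mathsf E[\tilde\gamma_v(a)\widehat W_v]}{Nw_v(a)}.$$

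Fix a gate $u$. For $a\in R_u$, write $a_v$ for its restriction to $X_v$. The *proof tree* $\mathcal T_a$ starts at $u$, takes both inputs of each AND, and takes the first satisfied input of each OR. It has exactly one leaf for each variable in $X_u$.

Call a set of gates *disjoint* if their variable sets are pairwise disjoint. Let $J(a,a')$ be the set of gates $v\ne u$ that lie in both $\mathcal T_a$ and $\mathcal T_{a'}$ and have $a_v=a'_v$.

**Lemma 9.** *For $a,a'\in R_u$,*
$$\mathsf E[\tilde\gamma_u(a)\tilde\gamma_u(a')]\le\sum_{A\subseteq J(a,a')\text{ disjoint}}\ \prod_{v\in A}\lambda_v(a_v).$$

*Proof.* Let $P\subseteq\mathcal T_a\setminus\{u\}$ and $P'\subseteq\mathcal T_{a'}\setminus\{u\}$ each be a disjoint set of gates. Put
$$\mathcal M(P,P')=\mathsf E\Big[\prod_{v\in P}\gamma_v(a_v)\prod_{v\in P'}\gamma_v(a'_v)\Big].$$
We claim that $\mathcal M(P,P')$ is at most the stated sum, restricted to sets $A$ whose gates lie at or below $P$ in $\mathcal T_a$. The lemma follows by taking for $P$ and $P'$ the children of $u$ in the two trees.

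If both sets are empty, both sides equal 1. Otherwise, induct on the last gate $v$ of $P\cup P'$ in the processing order. The factors belonging to other gates are determined before the draws at $v$.

If $v$ is in just one of the sets, (2) replaces it by its children in the corresponding tree, or removes it if it is a literal. The induction hypothesis then applies.

If $v$ is in both, every other gate of $P\cup P'$ has variables disjoint from $X_v$. The other factors are therefore independent of the subcircuit at $v$. Let $P_1,P_1'$ result from replacing $v$ by its children in the respective trees. By (3),
$$\mathcal M(P,P')\le\mathcal M(P_1,P_1')+\mathbf 1[a_v=a'_v]\,\lambda_v(a_v)\,\mathcal M(P\setminus\{v\},P'\setminus\{v\}).$$
By induction, the first term is bounded by the sum over sets $A$ that omit $v$, and the second by the sum over those that contain $v$. ∎

**Lemma 10.** *For every gate $u$ and every $a\in R_u$, we have $\mathsf E[\tilde\gamma_u(a)\widehat W_u]\le(1+\eta)W_u$.*

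*Proof.* Induct on $u$. For gates $v$ below $u$, the hypothesis gives $\lambda_v(a_v)\le2W_v/(Nw_v(a_v))$. Multiply Lemma 9 by $w_u(a')$ and sum over $a'$. This bounds the expectation by $\sum_A(2/N)^{|A|}S_A$, where $A$ ranges over disjoint subsets of $\mathcal T_a\setminus\{u\}$ and
$$S_A=\sum_{a':\,A\subseteq J(a,a')}w_u(a')\prod_{v\in A}\frac{W_v}{w_v(a_v)}.$$
We show that $S_A\le\kappa^{|A|}W_u$.

Take $a'$ in this sum, and choose $e_v\in R_v$ for each $v\in A$. Overwrite the variables $X_v$ of $a'$ with $e_v$, one gate at a time, and call the result $a''$. Each step replaces the subtree at $v$ by a proof tree for $e_v$, and leaves the variables of all other leaves unchanged. So every intermediate assignment lies in $R_u$, whatever the choices of $e_v$.

It follows that, when $v$ is overwritten, the remaining values together with $c_u$ form a context for $v$. Compare this context with $c_v$ in the definition of cut tilt. The step multiplies $w_u$ by at least $w_v(e_v)/(\kappa\,w_v(a_v))$. Hence
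$$w_u(a')\prod_{v\in A}\frac{w_v(e_v)}{w_v(a_v)}\le\kappa^{|A|}w_u(a'').$$

The map $(a',(e_v)_{v\in A})\mapsto a''$ is injective, because $a'$ agrees with the fixed assignment $a$ on all overwritten variables. Summing gives $S_A\le\kappa^{|A|}W_u$. Finally,
$$\sum_A(2\kappa/N)^{|A|}\le(1+2\kappa/N)^s\le e^{\eta/2}\le1+\eta.\qquad∎$$

**Proof of Theorem 2.** We omit the subscript at the output gate. We have $\mathsf E\widehat W=W$. Multiplying Lemma 10 by $w(a)$ and summing gives $\mathsf E\widehat W^2\le(1+\eta)W^2$. For $\eta=\varepsilon^2/16$, Chebyshev's inequality gives $|\widehat W-W|\le\varepsilon W/2$ with probability at least $3/4$. The median has the required accuracy and confidence.

A run makes at most $sN^2$ weight queries. Its numbers have polynomial length, as follows. For each gate, multiply $N$ by the numerators and denominators of all weights queried there. The product of these integers over the subcircuit at $v$ is a common denominator for $\gamma_v$, by induction and the disjointness of the inputs of an AND. The same induction bounds the total mass of $\gamma_v$ by $2^{(b+1)s_v}$, where $s_v$ is the size of that subcircuit. Exact draws from rational distributions take expected polynomial time.

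For the generator, put $\zeta=\varepsilon/20$. One trial has three steps:

1. Compute an estimate $W'$ of $W$ with tolerance $\zeta$ and failure probability $\zeta2^{-n-b}$. Raise it to $2^{-b}$ if it is smaller.
2. Independently run the core with $\eta=1$, and draw $y$ from $\tilde\gamma w/\widehat W$.
3. Output $y$ with probability $\min(1,\zeta\widehat W/W')$.

The trial outputs $y$ with probability
$$P_y=w(y)\,\mathsf E\big[\tilde\gamma(y)\min(1/\widehat W,\ \zeta/W')\big].$$
Since $W\le2^n$, we have $\mathsf E[1/W']\le(1+2\zeta)/W$. By independence, $P_y\le(1+2\zeta)\zeta\pi(y)$.

For the lower bound, fix an accurate value of $W'$, so that $W'\ge W/2$. Lemma 10 gives
$$\mathsf E\big[\tilde\gamma(y)\mathbf 1[\widehat W>W'/\zeta]\big]\le\zeta\,\mathsf E[\tilde\gamma(y)\widehat W]/W'\le4\zeta.$$
Therefore
$$P_y\ge\frac{(1-\zeta)(1-4\zeta)}{1+\zeta}\,\zeta\pi(y)\ge(1-6\zeta)\zeta\pi(y).$$
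Run $O(\zeta^{-1}\log(2/\delta))$ independent trials and return the first output. The failure probability is at most $\delta$, and the pointwise guarantee follows from $(1+2\zeta)/(1-6\zeta)\le1+\varepsilon$. ∎

**Proof of Corollary 1.** The counting analysis and the bound of $sN^2$ queries hold for arbitrary positive real weights. Taking $\kappa=r^2$ and constant $\eta$, and applying Theorem 1, proves (a).

For (b), add one variable per table entry, constrained to be true exactly when that entry is selected. Every witness extends uniquely, and we give the extension the same weight. Each $p\in V$ is now linear on the witnesses, so the residual tilt with respect to $V_1$ is at most $r$. Each scope is a clique and so lies in a bag, which gives the new formula a tree decomposition of width at most $t+1$. Such a formula compiles to a DNNF in time $2^{O(t)}$ times a polynomial (Darwiche 2001). Apply Theorem 2. ∎

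## C Analysis of Factors of Bounded Arity

Implicit constants may depend on $k$. We use the identity $\Lambda^{1+k/2}=Ln^{k/2}$.

**Proof of Theorem 3(a).** Let $t=\lceil\Lambda\rceil$. If $kt>n$, query all witnesses, of which there are $2^{O(\Lambda)}$. Otherwise apply Lemma 2 to $V_{kt}$, which has dimension $D\le(en/(kt))^{kt}$. This gives at most $3D=2^{O(\Lambda\log2n)}$ witnesses $x_i$.

For $p\in V_k$ we have $p^t\in V_{kt}$. Lemma 2 and Cauchy–Schwarz give
$$\max_{x\in R}|p(x)|\le\tau\max_i|p(x_i)|,\qquad\tau=(3D)^{1/(2t)}\le\sqrt3\,(en/\Lambda)^{k/2}.$$
Thus $\tau L=O(\Lambda)$.

Query the $x_i$, and choose $\hat p\in V_k$ within $L/2$ of $\log w$ at these points. It is within $L$ of the promised polynomial there, and hence within $\tau L$ of it on $R$. So $w2^{-\hat p}$ has tilt $2^{O(\Lambda)}$. Importance sampling from the distribution on $R$ proportional to $2^{\hat p}$ has relative variance at most this tilt. Another $2^{O(\Lambda)}$ queries therefore suffice. ∎

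**Proof of Theorem 3(b).** Let $\lambda=\lfloor\Lambda/16\rfloor$, which is at least 3 for large $n$. Let $n'=n-\lambda\ge n/2$. The variables are a seed $a\in\{0,1\}^\lambda$ and bits $y_1,\dots,y_{n'}$. Constrain each $y_j$ to be the parity $\chi_j(a)$ of $\lceil\log n\rceil$ seed bits, chosen independently and uniformly with repetition. This takes $O(n^2)$ clauses and leaves $2^\lambda$ witnesses. Bags consisting of the seed and one $y_j$ show that the treewidth is at most $\lambda$.

Call $v\in\{0,1\}^\lambda$ *balanced* if its Hamming weight lies in $[\lambda/4,3\lambda/4]$. For such $v$, we have $|\mathsf E(-1)^{\chi_j(v)}|\le1/n$. By Hoeffding's inequality and a union bound, the parities can be fixed so that every balanced $v$ satisfies
$$\Big|\frac1{n'}\sum_j(-1)^{\chi_j(v)}\Big|\le\frac1n+\sqrt{\frac{2(\lambda+2)}{n'}}\le4\sqrt{\lambda/n}.$$

Choose a uniformly random seed $a^*$, and define $p\in V_k$ by
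$$p(a,y)=(\lambda+3)\Big(\frac1{n'}\sum_j(-1)^{\chi_j(a^*)}(1-2y_j)\Big)^k.$$
Let $w_0=w_1=1$. Let $w_2=2^p$ on witnesses for which $a\oplus a^*$ is not balanced, and $w_2=1$ on all other assignments.

On witnesses for which $a\oplus a^*$ is balanced,
$$|p|\le2\lambda\cdot4^k(\lambda/n)^{k/2}\le L/8.$$
Hence $\rho_{V_k}(w_2)\le r$. The witness with seed $a^*$ alone has weight $2^{\lambda+3}>4w_1(R)$.

For each fixed assignment, Hoeffding's inequality shows that $w_2$ differs from 1 with probability at most $2e^{-\lambda/8}$. Lemma 3 now gives $Q(F,V_k,r)\ge e^{\lambda/8}/6=2^{\Omega(\Lambda)}$. ∎
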